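# Eliciting Dynamic Risk Measures with a Single Trajectory Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-aware reinforcement learning (RL) algorithms estimate a dynamic risk measure with one loss per period, each evaluated against a frozen estimate for the next period. We determine when these losses can be replaced by a single score on whole trajectories. We consider bounded scores that are consistent in every finite environment with bounded costs, and critics that report arbitrary statistics of the conditional law of the cost-to-go. Let the one-step risk measure be law-invariant and cash additive, and satisfy mild boundedness and continuity conditions. We prove that such a score exists over three periods if and only if it exists over every horizon, if and only if the measure is, on each bounded range, a difference of two minima of expected concave functions. This excludes all positively homogeneous measures other than the mean, as well as Wasserstein and Kullback–Leibler robustifications of risk-averse distortion measures. When the criterion holds and actions are finite, we construct one score that trains actor and critic jointly from off-policy trajectories. For nondecreasing piecewise constant distortions, entropic regularization of the Wasserstein ball gives a time-consistent robust measure that meets the criterion. For this measure, exact minimization of the empirical score over growing neural networks recovers the optimal value and an asymptotically optimal policy.

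## 1. Introduction

An agent who wants her risk assessments to remain consistent over time evaluates costs recursively, applying a one-step risk measure to the current cost plus the risk that remains (Ruszczyński, 2010). In RL she must learn this recursion from sampled trajectories. For the expectation there is a loss that does so directly, namely the squared error between predicted and realized total cost. Its minimizer is the value function, its sampled gradient is unbiased, and its average on held-out data ranks competing critics. This paper asks which other dynamic risk measures have such a loss.

The one-period version of the question is the subject of elicitability theory (Osband, 1985; Gneiting, 2011). Expectiles are the only coherent measures that are elicitable on their own (Ziegel, 2016). The conditional value-at-risk (CVaR) becomes elicitable once a quantile is reported with it (Fissler and Ziegel, 2016), and so does any Bayes risk together with its minimizer (Frongillo and Kash, 2021). These results underlie the algorithms of Marzban et al. (2023), Coache et al. (2023), Luo and Delage (2026) and Zhang and Godin (2026). All of them use elicitability *conditionally*: the loss for period $t$ is consistent provided that the value at $t+1$ is already correct. Differentiating through that next value introduces a bias, known in the risk-neutral case as the double sampling problem (Baird, 1995). Risk-neutral remedies include saddle-point objectives (Dai et al., 2018) and losses on pairs of transitions (Feng et al., 2019).

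Three works are closest to ours. Coache and Jaimungal (2024), our starting point, robustify dynamic distortion risk measures with Wasserstein balls around the law of the cost-to-go. Their algorithm learns that entire law, its mean, the robust risk and a policy, by alternating among four losses with target networks. They leave convergence to the true risk and to the optimal policy open, and ask about other uncertainty sets. Fissler and Hoga (2024) show, for static systemic risk measures, that conditional elicitability need not imply joint elicitability. Chambers and Lambert (2021) show that one payment rule can elicit a forecaster's full hierarchy of beliefs about her own future beliefs. In RL terms such a report is a model of the whole future, which a model-free critic does not carry. We know of no earlier result that decides which dynamic risk measures can be elicited from statistics of the cost-to-go.

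Our contributions are the following. (i) Under Assumption 2.1 and Definition 2.2, we characterize the dynamic risk measures that a single score elicits, and show that three periods decide the matter. (ii) We deduce that, from three periods on, no such score exists for dynamic CVaR, for dynamic expectiles other than the mean, or for the risk-averse measures of Coache and Jaimungal. This holds even if the critic reports the full law of the cost-to-go. (iii) For every measure that passes the criterion, we give an explicit joint score for actor and critic. (iv) We show that entropic regularization of the Wasserstein ball restores elicitability for nondecreasing piecewise constant distortions. (v) Under a smoothness and convexity condition that these regularized measures satisfy, we prove consistency of exact empirical minimization over neural networks, and absence of spurious stationary points in tabular problems.

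Section 2 gives the definitions and Section 3 the characterization. Section 4 constructs the score, Section 5 proves the learning guarantees, and Section 6 discusses limitations. The longer proofs are in the appendix.

## 2. Risk Assessment

### 2.1 Dynamic Risk

Let $\mathcal D$ be the set of finitely supported laws on $\mathbb R$, and $\mathcal D_R$ those supported in $[-R,R]$. A one-step risk measure is a map $\rho:\mathcal D\to\mathbb R$. We write $\rho(Z)$ for its value at the law of $Z$.

**Assumption 2.1.** The map $\rho$ is cash additive, that is, $\rho(Z+x)=\rho(Z)+x$ for $x\in\mathbb R$. It is bounded on each $\mathcal D_R$, and $u(\theta):=\rho(\mathrm{Ber}(\theta))$ is continuous on $[0,1]$.

We assume neither convexity nor monotonicity.

An *environment* with horizon $T$ and cost bound $B$ is a finite probability space with a filtration $(\mathcal F_t)_{t=0}^T$, where $\mathcal F_0$ is trivial, and $\mathcal F_{t+1}$-measurable costs $c_t\in[-B,B]$ for $0\le t<T$. The cost-to-go, its conditional law and the dynamic risk are defined by $V_T=0$ and

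$$Z_t=c_t+V_{t+1},\qquad F_t=\mathrm{Law}(Z_t\mid\mathcal F_t),\qquad V_t=\rho(F_t).$$

For monotone $\rho$ this recursion is time-consistent.

Our main examples come from a square-integrable distortion $\gamma:[0,1]\to\mathbb R_+$ with $\int\gamma=1$. With $\breve F_Z$ the quantile function of $Z$, and inner product and norm taken in $L^2[0,1]$, put $\rho_\gamma(Z)=\langle\gamma,\breve F_Z\rangle$. For $\epsilon>0$, define three robust versions as the supremum of $\rho_\gamma(Y)$ over the following sets:

- $\varrho^{W}$: all $Y$ with $\|\breve F_Y-\breve F_Z\|\le\epsilon$;
- $\varrho^{WM}$: those among them with the same mean and variance as $Z$;
- $\varrho^{KL}$: all $Y$ with $\mathrm{KL}(\mathrm{Law}\,Y\,\|\,\mathrm{Law}\,Z)\le\epsilon$.

Coache and Jaimungal (2024) study the first two and propose the third for future work. Let $\sigma$ denote standard deviation. For nondecreasing $\gamma$, the Cauchy–Schwarz inequality gives

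$$\varrho^W(Z)=\rho_\gamma(Z)+\epsilon\|\gamma\|,\qquad \varrho^{WM}(Z)=\mathbb EZ+\|\gamma-1\|\,\sigma(Z)\quad\text{if }2\sigma(Z)\le\epsilon. \tag{2.1}$$

In the second case the moment constraints already imply the Wasserstein constraint.

If $\gamma$ is also piecewise constant, write $\gamma=p_0+\sum_{j=1}^kp_j\mathbf 1_{(\alpha_j,1]}/(1-\alpha_j)$ with $p_0\ge0$, $p_j>0$ and $\alpha_j\in(0,1)$. By Rockafellar and Uryasev (2002), for integrable $Y$,

$$\rho_\gamma(Y)=\min_{q\in\mathbb R^k}\mathbb E\,\ell_0(q,Y),\qquad \ell_0(q,y)=p_0y+\sum_{j=1}^kp_j\Big(q_j+\frac{(y-q_j)_+}{1-\alpha_j}\Big), \tag{2.2}$$

and the minimum is attained when each $q_j$ is an $\alpha_j$-quantile of $Y$.

### 2.2 Elicitability

**Definition 2.2.** The measure $\rho$ is *trajectory-elicitable at horizon $T$* if for every $B$ there exist report sets $\mathbb A_t$, statistics $\Gamma_t:\mathcal D\to\mathbb A_t$, links $\psi_t:\mathbb A_t\to\mathbb R$ and a bounded score

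$$S:\mathbb A_0\times\dots\times\mathbb A_{T-1}\times[-B,B]^T\to\mathbb R$$

such that, in every environment with horizon $T$ and cost bound $B$:

1. the process $r_t=\Gamma_t(F_t)$ minimizes $\mathbb E\,S(r,c)$ over all adapted report processes;
2. every minimizer satisfies $\psi_t(r_t)=V_t$ almost surely for all $t$.

The score sees the environment only through reports and realized costs. It need not be continuous or additive over time. The report sets may be infinite-dimensional. In particular, the distribution function, mean and worst-case risks learned by Coache and Jaimungal (2024) form an admissible statistic $\Gamma_t$.

## 3. Characterization

**Definition 3.1.** The measure $\rho$ is *decomposable* if for every $R$ there are compact metric spaces $\mathbb M_1,\mathbb M_2$, a constant $D$, and continuous functions $\varphi_i:\mathbb M_i\times[-R,R]\to\mathbb R$, concave and $D$-Lipschitz in the second argument, such that on $\mathcal D_R$

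$$\rho=H_1-H_2,\qquad H_i(Z)=\min_{m\in\mathbb M_i}\mathbb E\,\varphi_i(m,Z).$$

A decomposition is *regular* if each $\mathbb M_i$ is a Euclidean box (possibly a point) and each $\varphi_i$ is $C^2$ and convex in $m$.

Our main result is the following. Its proof is in Appendix B.1.

**Theorem 3.2.** *Under Assumption 2.1, the following are equivalent:*

1. *$\rho$ is trajectory-elicitable at some horizon $T\ge3$;*
2. *$\rho$ is trajectory-elicitable at every horizon;*
3. *$\rho$ is decomposable.*

The idea behind necessity is as follows. A minimal expected score is concave in probabilities, and it can only decrease when information arrives earlier. We show that consistency at time 0 forces the time-1 risk to be a difference of two functionals of this kind. Information arriving at time 2 about the third cost then produces the concavity in $z$.

### 3.1 Small risks

Decomposability has a consequence that is easy to test.

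**Proposition 3.3.** *If $\rho$ is cash additive and decomposable, then for every $R$ there is $C$ such that*

$$|\rho(Z+\xi)-\rho(Z)|\le Ch^2$$

*for all finitely valued $Z,\xi$ with $|Z|\le R$, $|\xi|\le h\le1$ and $\mathbb E[\xi\mid Z]=0$.*

The proof is in Appendix B.2. In the terminology of Segal and Spivak (1990), first-order risk aversion is therefore incompatible with a single score.

**Corollary 3.4.** *Fix a horizon $T\ge3$.*

1. *The mean is the only positively homogeneous measure satisfying Assumption 2.1 that is trajectory-elicitable.*
2. *If $\rho_\gamma(Z)>\mathbb EZ$ for some finitely valued $Z$, then none of $\varrho^W,\varrho^{WM},\varrho^{KL}$ is trajectory-elicitable.*
3. *Let $\ell:\mathbb R\to\mathbb R$ be convex, with $\ell(x)-x\to\infty$ as $|x|\to\infty$. The optimized certainty equivalent $\rho(Z)=\min_m\{m+\mathbb E\ell(Z-m)\}$ is trajectory-elicitable if and only if $\ell$ has a locally Lipschitz derivative.*

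*Proof.* (1) The mean is decomposable. Conversely, for centered $\xi$, Proposition 3.3 gives $h\rho(\xi)=O(h^2)$. Hence $\rho(\xi)=0$, and $\rho$ is the mean by cash additivity.

(2) Choose a centered $\xi$ with $\rho_\gamma(\xi)>0$. By Lemma A.1, each of the three measures satisfies Assumption 2.1 and $\varrho(h\xi)-\varrho(0)\ge h\rho_\gamma(\xi)$. So none is decomposable.

(3) For laws in $\mathcal D_R$ the minimizers $m$ lie in a fixed compact interval, which gives Assumption 2.1. If $\ell'$ is locally Lipschitz, take $\varphi_1=m+\ell(z-m)-\kappa z^2$ and $\varphi_2=-\kappa z^2$ with $\kappa$ large.

Conversely, fix points $a_-,a_+$ at which $\ell$ has a subgradient below and above $1$, respectively. Let $|y|\le R$ and $h\le1$. Give $Y$ mass $p/2$ at each of $y\pm h$. For a small $p>0$ depending only on $\ell$ and $R$, the remaining mass can be split between $a_-$ and $a_+$ so that the mean subgradient equals $1$. Then $m=0$ is optimal for $Y$. Let $Z$ be obtained by merging the two masses $p/2$ at $y$. Proposition 3.3 gives

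$$\tfrac p2\big(\ell(y+h)+\ell(y-h)-2\ell(y)\big)\le\rho(Y)-\rho(Z)\le Ch^2 .$$

Thus the distributional derivative $\ell''$ is locally bounded. ∎

The next result, proved in Appendix B.3, shows that the number three cannot be lowered. It also removes the boundedness requirement for the measures that motivated this paper.

**Proposition 3.5.** *Let $\gamma\not\equiv1$ be nondecreasing and piecewise constant. Then $\rho_\gamma$ is trajectory-elicitable at horizon 2. At horizons $T\ge3$, none of $\rho_\gamma,\varrho^W,\varrho^{WM}$ satisfies Definition 2.2, even if unbounded real-valued scores are allowed.*

### 3.2 Entropic Wasserstein uncertainty set

We now look for a robustification that passes the criterion. For $\epsilon,\tau>0$, let

$$\varrho^{\epsilon,\tau}(Z)=\sup\Big\{\rho_\gamma(Y):\ 2\tau^2\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid Z)\,\big\|\,N(Z,\tau^2)\big)\le\epsilon^2\Big\}.$$

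Up to a constant, the constrained quantity is $\mathbb E(Y-Z)^2$ minus $2\tau^2$ times the conditional entropy of $Y$. This is the Sinkhorn ball of Wang et al. (2021), placed around the law of the cost-to-go. Formula (3.1) combines their duality with (2.2).

**Theorem 3.6.** *Let $\gamma$ be nondecreasing and piecewise constant, with $k$ jumps.*

1. *The measure $\varrho^{\epsilon,\tau}$ is monotone and cash additive. For each $R$ there is a compact box $\mathbb M\subset\mathbb R^k\times(0,\infty)$ such that $\varrho^{\epsilon,\tau}(Z)=\min_{(q,\lambda)\in\mathbb M}\mathbb E\,\ell(q,\lambda,Z)$ whenever $|Z|\le R$, where*
$$\ell(q,\lambda,z)=\frac{\lambda\epsilon^2}{2\tau^2}+\lambda\log\int e^{\ell_0(q,y)/\lambda}\,N(z,\tau^2)(dy). \tag{3.1}$$
2. *It has a regular decomposition on every range. It is trajectory-elicitable at every horizon, with $k+2$ real reports per period.*
3. *It satisfies $\varrho^W\le\varrho^{\epsilon,\tau}\le\varrho^W+\tau\|\gamma\|$.*
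4. *If $\gamma\not\equiv1$, then $\varrho^{\epsilon,\tau}$ and $\rho_\gamma$ rank some pair of costs in strictly opposite orders.*

The proof is in Appendix B.4. Part 4 contrasts with (2.1): as Coache and Jaimungal observe, the plain Wasserstein ball leaves decisions unchanged. Since $\ell_0$ is piecewise linear, the integral in (3.1) is explicit in terms of the normal distribution function, and no inner simulation is needed.

## 4. Algorithm

We construct the score directly for control problems.

Consider a Markov decision process with a Borel state space, a finite action set, a fixed initial state, horizon $T$ and costs bounded by $B$. Trajectories are generated by a known behavior policy with $\mu_t(a\mid s)\ge1/K$, and $\mathbb E$ refers to their law.

Let $\rho$ be cash additive and decomposable. On each $\mathcal D_R$ it is $2D$-Lipschitz for the 1-Wasserstein distance, so $\rho$ and its decomposition extend by continuity to all laws on $[-R,R]$. With terminal values zero, define

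$$Q_t^*(s,a)=\rho\big(c_t+V^*_{t+1}(s_{t+1})\mid s,a\big),\qquad V_t^*(s)=\min_aQ_t^*(s,a),$$

$$V^\pi_t(s)=\sum_a\pi_t(a\mid s)\,\rho\big(c_t+V^\pi_{t+1}(s_{t+1})\mid s,a\big).$$

If $\rho$ is monotone, backward induction gives $V^*=\min_\pi V^\pi$. In all cases these values are bounded by a constant $\bar V$ depending only on $\rho$, $B$ and $T$. Fix a decomposition for $R=\bar V+B+1$.

### 4.1 The score

An *agent* $\mathfrak h$ consists of a policy $\pi$ and measurable functions $v_t(s)\in[-\bar V,\bar V]$ and $m_{i,t}(s,a)\in\mathbb M_i$. Along a trajectory we drop the arguments, set $v_T=0$, and write $\iota_t=\pi_t(a_t\mid s_t)/\mu_t(a_t\mid s_t)\in[0,K]$. Define constants

$$\Lambda_{-1}=0,\qquad b_t=2D\Lambda_{t-1}+2\bar V+1,\qquad\Lambda_t=2Kb_t.$$

Starting from $g_{-1}=0$, compute forward in time

$$w_t=g_{t-1}'(c_{t-1}+v_t)+b_t-2v_t, \tag{4.1}$$

$$g_t(z)=(\Lambda_t+w_t\iota_t)\,\varphi_1(m_{1,t},z)+(\Lambda_t-w_t\iota_t)\,\varphi_2(m_{2,t},z), \tag{4.2}$$

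where the prime is the right derivative. The score is

$$S=\sum_{t=0}^{T-1}\Big[g_t(c_t+v_{t+1})+(b_t-w_t)v_t-v_t^2\Big]. \tag{4.3}$$

The algorithm minimizes $\mathcal L(\mathfrak h)=\mathbb ES$ over all components at once, with nothing frozen.

In (4.3), $w_t$ multiplies the temporal difference $\iota_t(\varphi_1-\varphi_2)-v_t$. This weight contains the sensitivity of the previous period's loss to $v_t$, and so cancels the incentive to distort $v_t$ in favor of that period. The construction iterates the tangent-line score for Bayes risks (Fissler and Ziegel, 2016; Frongillo and Kash, 2021). Letting each report select the next period's score is in the spirit of the nested menus of Chambers and Lambert (2021).

### 4.2 Consistency

Let $Z_t^*=c_t+V^*_{t+1}(s_{t+1})$. Define the advantage and the excess one-step losses by

$$A_t=\sum_a\pi_t(a\mid s_t)Q_t^*(s_t,a)-V_t^*(s_t),\qquad e_{i,t}=\mathbb E[\varphi_i(m_{i,t},Z_t^*)\mid s_t,a_t]-H_i(Z_t^*\mid s_t,a_t).$$

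These quantities are nonnegative.

**Theorem 4.1.** *In the setting above, $S$ is bounded. The minimum $\mathcal L^*$ of $\mathcal L$ is attained by $v=V^*$, a policy greedy for $Q^*$, and $m_{i,t}$ minimizing the conditional expectations above. Every agent satisfies*

$$\sum_t\mathbb E\big[(v_t-V_t^*)^2+A_t\big]\le\mathcal L(\mathfrak h)-\mathcal L^*,\qquad |V_0^\pi-V_0^*|\le(2DK)^{T-1}\big(\mathcal L(\mathfrak h)-\mathcal L^*\big).$$

*Proof.* Suppose that $g_{t-1}$ is concave and $2D\Lambda_{t-1}$-Lipschitz. Then $1\le w_t<2b_t$, so both coefficients in (4.2) are positive. Hence $g_t$ is concave and $2D\Lambda_t$-Lipschitz. By induction this holds for all $t$, and $S$ is bounded.

Put $\Phi_t(y)=g_{t-1}(c_{t-1}+y)+b_ty-y^2$, so that $w_t=\Phi_t'(v_t)$. Concavity of $g_{t-1}$ gives

$$d_t:=\Phi_t(v_t)+w_t(V_t^*-v_t)-\Phi_t(V_t^*)\ge(v_t-V_t^*)^2 .$$

Sum the definition of $d_t$ over $t$ and shift the index in the terms $g_{t-1}$, using $g_{-1}=0$ and $v_T=V_T^*=0$. This gives the pathwise identity

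$$S=\sum_t\big[d_t+g_t(Z_t^*)-w_tV_t^*+b_tV_t^*-(V_t^*)^2\big].$$

Given the history up to $(s_t,a_t)$, the conditional mean of $g_t(Z_t^*)$ is

$$\Lambda_t(H_1+H_2)(Z_t^*\mid s_t,a_t)+w_t\iota_tQ_t^*+(\Lambda_t+w_t\iota_t)e_{1,t}+(\Lambda_t-w_t\iota_t)e_{2,t}.$$

The weight $w_t$ is determined before $a_t$ is drawn. Averaging over $a_t$ therefore turns $w_t(\iota_tQ_t^*-V_t^*)$ into $w_tA_t$. We obtain

$$\mathcal L(\mathfrak h)=\mathcal L^*+\sum_t\mathbb E\big[d_t+w_tA_t+(\Lambda_t+w_t\iota_t)e_{1,t}+(\Lambda_t-w_t\iota_t)e_{2,t}\big], \tag{4.4}$$

where $\mathcal L^*$ does not depend on $\mathfrak h$. All terms in the sum are nonnegative. They vanish for the agent in the statement, which exists by measurable selection. This proves the claim about the minimum and the first bound.

For the second bound, let $E_t=\mathbb E|V_t^\pi(s_t)-V_t^*(s_t)|$. The Lipschitz property of $\rho$ and $\pi\le K\mu$ give $E_t\le\mathbb EA_t+2DKE_{t+1}$. Iterate, noting that cash additivity forces $2D\ge1$. ∎

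**Remark 4.2.** The most likely action under $\pi$ has advantage at most $A_t$ times the number of actions. The second bound thus holds for the corresponding deterministic policy with that extra factor.

## 5. Convergence Guarantees

Because $S$ is an ordinary loss, the usual theory of empirical risk minimization applies. The next result needs no realizability or Bellman completeness assumption, and no continuity of the transition kernel. By Theorem 3.6, both results of this section apply to $\varrho^{\epsilon,\tau}$.

A *network agent* has one-hidden-layer sigmoid networks with rational weights as its components. Their outputs are projected onto $[-\bar V,\bar V]$, the boxes $\mathbb M_i$ and the action simplex.

**Theorem 5.1.** *In the setting of Section 4, let $\hat{\mathfrak h}_n$ minimize the average of $S$ over $n$ independent trajectories within a finite class $\mathcal H_n$. With probability at least $1-\delta$,*

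$$\mathcal L(\hat{\mathfrak h}_n)-\mathcal L^*\le\min_{\mathcal H_n}(\mathcal L-\mathcal L^*)+2\|S\|_\infty\sqrt{\frac{2\log(2|\mathcal H_n|/\delta)}n}.$$

*Suppose further that the states lie in $\mathbb R^d$, the decomposition is regular, and the $\mathcal H_n$ increase to the set of all network agents with $\log|\mathcal H_n|=o(n)$. Then, almost surely, the fitted $v_t$ converges to $V_t^*$ in $L^2(\mathrm{Law}\,s_t)$ for each $t$, and the value of the fitted policy converges to $V_0^*$.*

*Proof.* The inequality follows from Hoeffding's inequality and a union bound.

One-hidden-layer sigmoid networks are dense in $L^1$ of any finite measure on $\mathbb R^d$ (Hornik, 1991). Rounding the weights and projecting the outputs preserves approximation in probability. Some sequence of network agents therefore converges in probability to the minimizer in Theorem 4.1. By regularity, $S$ is a bounded continuous function of the outputs along a trajectory, so $\min_{\mathcal H_n}\mathcal L\to\mathcal L^*$. Take $\delta=n^{-2}$, and apply the Borel–Cantelli lemma and Theorem 4.1. ∎

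The loss need not be convex, but with a tabular parametrization its stationary points are all optimal.

**Theorem 5.2.** *Suppose that the state space is finite and the decomposition is regular. Parametrize an agent by its table of outputs, which ranges over a product of boxes and simplices. If no feasible direction at $\mathfrak h$ has a negative derivative of $\mathcal L$, then $\mathcal L(\mathfrak h)=\mathcal L^*$.*

*Proof.* We use (4.4) and backward induction, ignoring states of probability zero. Suppose that $v=V^*$ and $A=e_1=e_2=0$ at all times after $t$. The later terms of (4.4) then vanish whatever the time-$t$ parameters are. The earlier terms do not involve those parameters.

As a function of $m_{i,t}(s,a)$, the loss is a constant plus a positive multiple of the convex function $e_{i,t}$. Stationarity gives $e_{i,t}=0$. As a function of $\pi_t(\cdot\mid s)$, the loss is then a constant plus a positive multiple of the affine function $A_t$, so $A_t=0$.

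Only $d_t$ remains. Its contribution to the derivative in $v_t(s)$ is

$$\mathbb E\big[\Phi_t''(v_t)\mathbf 1_{\{s_t=s\}}\big]\big(V_t^*(s)-v_t(s)\big).$$

Since $\Phi_t''\le-2$, moving toward $V_t^*(s)$ has a negative derivative unless $v_t(s)=V_t^*(s)$. ∎

## 6. Conclusion

Within Assumption 2.1 and Definition 2.2, decomposability determines whether a dynamic risk measure has a single consistent loss over three or more periods. Nontrivial distortion measures have none, however many statistics of the cost-to-go the critic carries. For nondecreasing piecewise constant distortions, an arbitrarily small entropic regularization of the Wasserstein ball yields one, and the same loss also trains the actor.

The results have limits. The impossibility theorem requires consistency in all finite environments. It does not cover scores designed only for uniformly smooth cost distributions, or critics whose initial report describes more than the law of the cost-to-go. Theorem 5.1 concerns exact empirical minimizers, and we do not prove that gradient descent on a network finds them. The weights $\Lambda_t$ grow at least exponentially in $t$. Exponential lower bounds are known for the related problem of online RL with iterated CVaR (Du et al., 2023), but we do not claim that our constants are optimal, and we have not tested the score numerically.

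## A. Additional Lemmas

**Lemma A.1.** *Each $\varrho\in\{\varrho^W,\varrho^{WM},\varrho^{KL}\}$ satisfies Assumption 2.1 and $\varrho(Z)\ge\varrho(0)+\rho_\gamma(Z)$.*

*Proof.* The uncertainty sets commute with translations, which gives cash additivity. The first two measures lie within $\epsilon\|\gamma\|$ of $\rho_\gamma$, and the third lies between the extreme values of $Z$. This gives boundedness.

For $\varrho^W$, the inequality follows by adding to $\breve F_Z$ any quantile function of norm at most $\epsilon$. For the other two, $\varrho(0)=0$ and $Y=Z$ is feasible.

We turn to continuity. A point of one Wasserstein ball can be moved along a segment into another ball of the same radius, by at most the distance between the centers. So $\varrho^W$ is Lipschitz in $\breve F_Z$.

For $\varrho^{WM}$ and $0<\theta<1$, standardize the quantile functions. The feasible set becomes a spherical cap within the nondecreasing functions of mean zero and norm one. Its center and angular radius are continuous in $\theta$. The same argument along great circles, which preserve monotonicity, gives continuity of $u$. At the endpoints, use $|u(\theta)-\theta|\le\|\gamma\|\sqrt{\theta(1-\theta)}$.

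For $\varrho^{KL}$, we have $u(\theta)=\int_{1-p(\theta)}^1\gamma$. Here $p(\theta)=\max\{p:\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(\theta))\le\epsilon\}$ is continuous on $[0,1]$. ∎

Fix $R$, and let $\mathcal N$ be the set of finitely supported laws of pairs $(y,\theta)\in[-R-1,R+1]\times[0,1]$. Let $\mathcal K_M$ consist of the functions

$$G(\nu)=\inf_i\int\lambda_i\,d\nu,\qquad\nu\in\mathcal N,$$

where the index set is arbitrary, $|\lambda_i|\le M$, and each $\lambda_i(y,\cdot)$ is concave. Each $\mathcal K_M$ is closed under infima. The union $\mathcal K=\bigcup_M\mathcal K_M$ is a convex cone containing the constants. Put $\mathcal V=\mathcal K-\mathcal K$.

The first part of the next lemma adapts the composition theorem of Hartman (1959).

**Lemma A.2.**

1. *If $G_1,\dots,G_n\in\mathcal V$ and $\Psi\in C^2(\mathbb R^n)$, then $\Psi(G_1,\dots,G_n)\in\mathcal V$.*
2. *Let $G_s\in\mathcal K_M-\mathcal K_M$ for $s\in[-1,1]$, with $s\mapsto G_s(\nu)$ continuous for each $\nu$. For every continuous probability density $\kappa$ on $[-1,1]$, we have $\int\kappa(s)G_s\,ds\in\mathcal V$.*

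*Proof.* (1) After doubling the number of variables, we may assume $G_j\in\mathcal K_M$ with $M>0$. Let $P(x)=-C\sum_j(x_j-2M)^2$. For large $C$, both $P$ and $P+\Psi$ are concave and coordinatewise nondecreasing on $[-M,M]^n$. On that cube, each is the infimum of its tangent planes, whose coefficients are bounded and whose slopes are nonnegative. Their compositions with $(G_j)$ therefore lie in $\mathcal K$.

(2) The two parts of $G_s$ need not be measurable in $s$. By the Hahn–Banach theorem, integration against $\kappa$ extends from continuous functions to a linear functional $I$ on all bounded functions, with $I(g)\le\sup g$. This functional is positive. For uniformly bounded $\lambda_{s,i}$,

$$I\Big(s\mapsto\inf_i\int\lambda_{s,i}\,d\nu\Big)=\inf_{i(\cdot)}\int I\big(s\mapsto\lambda_{s,i(s)}(y,\theta)\big)\,\nu(dy,d\theta).$$

Indeed, the integral is a finite sum, and $i(s)$ can be chosen nearly optimal for every $s$. Positivity of $I$ preserves concavity in $\theta$, so the right side lies in $\mathcal K$. Apply this to both parts of $G_s$ and subtract. ∎

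## B. Proofs

### B.1 Proof of Theorem 3.2

An environment is a decision process with one action, whose states are the atoms of $\mathcal F_t$. Theorem 4.1, with reports $(v_t,m_{1,t},m_{2,t})$, therefore gives (3)⇒(2). The implication (2)⇒(1) is immediate. We prove (1)⇒(3).

Subtracting a constant from $\rho$ shifts each $V_t$ deterministically, so we may assume $\rho(0)=0$. Fix $R$. For $\nu\in\mathcal N$, put

$$v(\nu)=\rho\big(y+u(\theta)\big),\qquad(y,\theta)\sim\nu.$$

By Assumption 2.1, $|v|\le R_1$ for some $R_1>0$. Take $S,\Gamma,\psi$ from Definition 2.2 for $B=2R_1+R+2$.

**Step 1: a family of environments.** A *branch* is a pair $x=(c,\nu)\in[-B,B]\times\mathcal N$. A finitely supported law $P$ on branches defines an environment as follows.

- At time 1, a branch $x\sim P$ is revealed, and $c_0=c$.
- At time 2, a pair $(y,\theta)\sim\nu$ is revealed, and $c_1=y$.
- At time 3, the cost $c_2\sim\mathrm{Ber}(\theta)$ is revealed. All later costs are zero.

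Then $V_2=u(\theta)$, $V_1=v(\nu)$, and $Z_0=z(x):=c+v(\nu)$.

Let $\bar S$ be the infimum of $S$ over the reports after time 2, with the later costs set to zero. Define

$$L(r_0,x)=\inf_{r_1}\int\inf_{r_2}\Big[\theta\,\bar S(r_0,r_1,r_2;c,y,1)+(1-\theta)\,\bar S(r_0,r_1,r_2;c,y,0)\Big]\nu(dy,d\theta).$$

The inner infimum is concave in $\theta$, so $L(r_0,(c,\cdot))\in\mathcal K_{\|S\|_\infty}$. The infimum of the expected score over processes with initial report $r$ is $\int L(r,x)P(dx)$. Hence

$$\Gamma_0(\text{law of }z\text{ under }P)\quad\text{minimizes}\quad r\mapsto\int L(r,x)\,P(dx). \tag{B.1}$$

**Step 2: the cost of a shared report depends only on the cost-to-go.** Let $\beta(x)=\inf_rL(r,x)$. Fix a branch $x'$ and set

$$\Delta(x)=\inf_r\big[L(r,x)+L(r,x')\big]-\beta(x)-\beta(x')\ge0.$$

We claim that $\Delta(x)=f(z(x))$ for a function $f$ that vanishes only at $z(x')$. The argument resembles payoff equivalence in mechanism design (Myerson, 1981).

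Suppose $z(x_1)=z(x_2)=z$. For $p\in[\frac12,1]$, let $r^p=\Gamma_0(p\delta_z+(1-p)\delta_{z(x')})$. Write

$$d(r)=L(r,x_1)-L(r,x_2),\qquad e(r)=L(r,x_2)-L(r,x').$$

Apply (B.1) to $P=a\delta_{x_1}+(p-a)\delta_{x_2}+(1-p)\delta_{x'}$. It shows that $r^p$ minimizes $a\,d(r)+p\,e(r)+L(r,x')$ for every $a\in[0,p]$. For $p<p'$, adding the optimality inequalities at $(a,p)$ and $(a',p')$ gives

$$(a-a')\big(d(r^{p'})-d(r^p)\big)+(p'-p)\big(e(r^p)-e(r^{p'})\big)\ge0.$$

Choosing $a-a'=\pm\frac12$ yields

$$|d(r^{p'})-d(r^p)|\le2(p'-p)\big(e(r^p)-e(r^{p'})\big).$$

Sum over the uniform partition of $[\frac12,1]$ into $n$ pieces. The right sides telescope, so

$$|d(r^1)-d(r^{1/2})|\le\big(e(r^{1/2})-e(r^1)\big)/n.$$

Letting $n\to\infty$ gives $d(r^1)=d(r^{1/2})$.

The report $r^1$ minimizes each $L(\cdot,x_j)$, and $r^{1/2}$ minimizes each $L(\cdot,x_j)+L(\cdot,x')$. Therefore $\Delta(x_1)-\Delta(x_2)=d(r^{1/2})-d(r^1)=0$. This defines $f$, and $f(z(x'))=\Delta(x')=0$.

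Now suppose $\Delta(x)=0$ with $x\ne x'$. Take a minimizing report process for $P=\frac12(\delta_x+\delta_{x'})$. Its expected score is $\frac12(\beta(x)+\beta(x'))$, so its restrictions to the two branches are minimizers for $\delta_x$ and $\delta_{x'}$. They share the initial report $r_0$. Part 2 of Definition 2.2 gives $z(x)=\psi_0(r_0)=z(x')$, which proves the claim.

**Step 3: $v\in\mathcal V$.** Take $x'=(0,\delta_{(0,0)})$. Then $f(0)=0$ and $f>0$ elsewhere. By the definition of $\Delta$, with $M=2\|S\|_\infty$,

$$f(c+v(\cdot))\in\mathcal K_M-\mathcal K_M\qquad\text{for all }|c|\le B. \tag{B.2}$$

The function $u$ is continuous, with $u(0)=0$ and $u(1)=1$. So there are $0<\theta_1<\theta_2<1$ with $u(\theta_1)=\frac14$, $u(\theta_2)=\frac34$ and $u([\theta_1,\theta_2])=[\frac14,\frac34]$.

Evaluating (B.2) at $\delta_{(0,\theta)}$ shows that $f(c+u(\theta))$ is a difference of concave functions of $\theta$. It is thus continuous on $[\theta_1,\theta_2]$. A continuous surjection between compact intervals is a quotient map, so $f$ is continuous on $c+[\frac14,\frac34]$. Varying $c$, we find that $f$ is continuous on $[-B+1,B]$.

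Let $\mathcal C$ be the set of continuous functions $g$ on $[-R_1,R_1]$ with $g\circ v\in\mathcal V$. By Lemma A.2(1), it is closed under $C^2$ functions of finitely many members. We show that it contains the identity.

Convolve $f$ with a smooth density supported in $[-1,1]$, narrow enough that the result $\tilde f$ has $\tilde f(0)<\tilde f(1)$. Choose $y_0\in(0,1)$ with $\tilde f'(y_0)\ne0$. For $|a|\le R_1$, the function $\tilde f(\cdot-a+y_0)$ lies in $\mathcal C$, by (B.2) and Lemma A.2(2). Composing it with a smooth extension of its local inverse gives $j_a\in\mathcal C$ that equals the identity on a relatively open neighborhood $U_a$ of $a$.

The function $f(\cdot-a)\in\mathcal C$ vanishes only at $a$. Composing it with a smooth cutoff gives $\chi_a\in\mathcal C$ that is nonnegative, positive at $a$, and zero outside $U_a$. Finitely many of the sets $\{\chi_a>0\}$ cover $[-R_1,R_1]$. Summing over these,

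$$\mathrm{id}=\frac{\sum_a\chi_aj_a}{\sum_a\chi_a}\in\mathcal C .$$

Hence $v=G_1-G_2$ with $G_1,G_2\in\mathcal K_{M'}$ for some $M'$.

**Step 4: from concavity in $\theta$ to concavity in $z$.** By Step 3, $u(\theta)=v(\delta_{(0,\theta)})$ is a difference of concave functions. On $[\theta_1,\theta_2]$ it is therefore Lipschitz, with a right derivative of bounded variation. Since $u(\theta_2)>u(\theta_1)$, this derivative is positive at some interior point at which it is continuous.

Choose a nondegenerate compact interval $I\subset(\theta_1,\theta_2)$ on which $u'$ is bounded below by a positive constant. Let $J=u(I)\subset[\frac14,\frac34]$. The inverse $\vartheta:J\to I$ is Lipschitz, and its derivative has bounded variation.

Cover $[-R,R]$ by finitely many intervals $y_j+\operatorname{int}J$ with $|y_j|\le R+1$. Take smooth functions $k_j\ge0$, compactly supported in these intervals, with $\sum_jk_j=1$ on $[-R,R]$. For $F\in\mathcal D_R$, define

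$$\nu_F=\sum_zF(\{z\})\sum_jk_j(z)\,\delta_{(y_j,\,\vartheta(z-y_j))}.$$

Under $\nu_F$, the variable $y+u(\theta)$ has law $F$. Hence $\rho(F)=G_1(\nu_F)-G_2(\nu_F)$.

Let $\lambda$ be any integrand in the representations of $G_1,G_2$. Then $\int\lambda\,d\nu_F=\int\phi_\lambda\,dF$, where

$$\phi_\lambda(z)=\sum_jk_j(z)\,\lambda\big(y_j,\vartheta(z-y_j)\big).$$

Each $l=\lambda(y_j,\cdot)$ is concave on $[0,1]$ and bounded by $M'$. It is therefore Lipschitz near $I$, with a constant $C$ independent of $\lambda$. It follows that the $\phi_\lambda$ are uniformly bounded and uniformly Lipschitz.

For smooth $l$ we have, as measures,

$$(l\circ\vartheta)''=l''(\vartheta)(\vartheta')^2\,dz+l'(\vartheta)\,\vartheta''\le C|\vartheta''|.$$

By mollification, the bound holds for all our $l$. The product rule now gives a finite positive measure, independent of $\lambda$, that dominates every $\phi_\lambda''$. Let $\omega$ be a Lipschitz convex function with this measure as its second derivative. Then every $\phi_\lambda-\omega$ is concave, and

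$$G_i(\nu_F)=\inf_\lambda\int(\phi_\lambda-\omega)\,dF+\int\omega\,dF,$$

where $\lambda$ ranges over the integrands of $G_i$. The last term cancels in $G_1-G_2$.

Let $\mathbb M_i$ be the closure in $C[-R,R]$ of the functions $\phi_\lambda-\omega$ belonging to $G_i$. It is compact by the Arzelà–Ascoli theorem. Setting $\varphi_i(m,z)=m(z)$ gives the decomposition. ∎

### B.2 Proof of Proposition 3.3

Take a decomposition on $[-R-5,R+5]$, and let $H$ be either $H_1$ or $H_2$. Put $Y=Z+\xi$ and $\eta(x)=H(Y+x)$, a $D$-Lipschitz function. For $x\in[0,1]$, let $\varphi$ be a concave function attaining the minimum in $H(Y+x)$, and write $Y_x=Y+x$ and $Z_x=Z+x$.

Jensen's inequality gives $H(Z_x)\ge H(Y_x)$. Using concavity and $\mathbb E[\varphi'(Z_x)\xi]=0$,

$$\begin{aligned}
H(Z_x)-H(Y_x)&\le\mathbb E[\varphi(Z_x)-\varphi(Y_x)]\le\mathbb E\big[(\varphi'(Z_x)-\varphi'(Y_x))\,\xi\big]\\
&\le h\,\mathbb E[\varphi'(Y_x-h)-\varphi'(Y_x+h)]\\
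&\le\mathbb E[2\varphi(Y_x)-\varphi(Y_x-2h)-\varphi(Y_x+2h)]\\
&\le2\eta(x)-\eta(x-2h)-\eta(x+2h).
\end{aligned}$$

The integral of the last expression over $x\in[0,1]$ equals

$$\int_0^{2h}\big[\eta(s)-\eta(s-2h)-\eta(1+s)+\eta(1+s-2h)\big]\,ds\le8Dh^2.$$

By cash additivity, $\rho(Z)-\rho(Y)=\int_0^1[\rho(Z_x)-\rho(Y_x)]\,dx$. This is a difference of two numbers in $[0,8Dh^2]$. ∎

### B.3 Proof of Proposition 3.5

*Horizon 2.* Put $R=2B$. The first report is a law $\hat F\in\mathcal D_R$, with link $\rho_\gamma(\hat F)$. The second is $(v,q)\in[-B,B]^{k+1}$, with link $v$. Let $x_j=\int(z/R)^j\,\hat F(dz)$ and

$$g(z)=\sum_{j\ge1}2^{-j}\big(x_j-(z/R)^j\big)^2-\kappa z^2,\qquad\Phi(y)=g(c_0+y)+by-y^2.$$

Choose $\kappa$ so that $g$ is concave on $[-R,R]$ for every $\hat F$. Then choose $b$ so that $\Phi'\ge1$ on $[-B,B]$. Set

$$S=\Phi(v)+\Phi'(v)\big(\ell_0(q,c_1)-v\big).$$

By (2.2) and concavity, $\mathbb ES\ge\mathbb E\Phi(V_1)+\mathbb E(v-V_1)^2$. Equality holds when $v=V_1$ and $q$ consists of the conditional quantiles of $c_1$. Up to a term free of the reports,

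$$\mathbb E\Phi(V_1)=\sum_j2^{-j}\big(x_j-\mathbb E(Z_0/R)^j\big)^2.$$

Moments determine a compactly supported law, so the only minimizer is $\hat F=F_0$.

*Unbounded scores.* By (2.1), it suffices to treat $\rho_\gamma$ and $\varrho^{WM}$. Steps 1 and 2 of Appendix B.1 hold for real-valued $S$, apart from the uniform bound on $L$. Indeed, all the infima are finite, because every environment has a minimizer.

There is an open interval $I\subset(0,1)$ on which $u$ is smooth with $u'>0$. For $\rho_\gamma$ this holds because $u$ is piecewise affine, and for $\varrho^{WM}$ it follows from (2.1) at small $\theta$. Let $\nu_h=\frac12(\delta_{(0,\theta-h)}+\delta_{(0,\theta+h)})$. For $\theta\in I$,

$$v(\nu_h)=u(\theta)+a\,u'(\theta)\,h+o(h)\qquad(h\downarrow0).$$

Here $a=\int_{1/2}^1\gamma-\int_0^{1/2}\gamma>0$ in the first case, and $a=\|\gamma-1\|>0$ in the second.

Apply Step 2 with $x'=(0,\delta_{(0,\theta')})$ for some $\theta'\in I$. It gives $f\circ v=G_1-G_2$, where each $G_i$ is a finite-valued infimum of integrals of functions concave in $\theta$. The functions $\bar G_i(\theta)=G_i(\delta_{(0,\theta)})$ are concave, and $f\circ u=\bar G_1-\bar G_2$ is nonconstant on $I$. We may thus choose $\theta\in I$ at which both are differentiable and $(f\circ u)'(\theta)\ne0$. Now

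$$\tfrac12\big(\bar G_i(\theta-h)+\bar G_i(\theta+h)\big)\le G_i(\nu_h)\le\bar G_i(\theta).$$

Hence $f(v(\nu_h))-f(u(\theta))=o(h)$. But the expansion of $v(\nu_h)$ shows that this difference equals $a\,(f\circ u)'(\theta)\,h+o(h)$, a contradiction. ∎

### B.4 Proof of Theorem 3.6

(1) Put $\eta=\epsilon^2/(2\tau^2)$ and $J(q,\lambda)=\mathbb E\,\ell(q,\lambda,Z)$. For feasible $Y$, equation (2.2) and the Gibbs variational inequality give

$$\rho_\gamma(Y)\le\mathbb E\,\ell_0(q,Y)\le J(q,\lambda)\qquad\text{for all }q\text{ and }\lambda>0.$$

The bound $\ell_0(q,y)\ge y$ and Jensen's inequality give, respectively,

$$J(q,\lambda)\ge\lambda\eta+\mathbb EZ+\frac{\tau^2}{2\lambda},\qquad J(q,\lambda)\ge\ell_0(q,\mathbb EZ).$$

The first bound diverges as $\lambda\to0$ or $\lambda\to\infty$, and the second as $|q|\to\infty$. Both do so uniformly over $|Z|\le R$, while $J(0,1)$ is uniformly bounded. So $J$ has a global minimizer $(q,\lambda)$ in a box depending on $Z$ only through $R$.

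At this minimizer, let $Y$ given $Z$ have density proportional to $e^{\ell_0(q,\cdot)/\lambda}$ with respect to $N(Z,\tau^2)$. The first-order conditions read

$$0=\partial_\lambda J=\eta-\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid Z)\,\|\,N(Z,\tau^2)\big),\qquad0=\partial_{q_j}J=p_j\Big(1-\frac{\mathbb P(Y>q_j)}{1-\alpha_j}\Big).$$

Thus $Y$ is feasible, the $q_j$ are its quantiles, and $J(q,\lambda)=\mathbb E\,\ell_0(q,Y)=\rho_\gamma(Y)$. This proves the formula. Monotonicity holds because $\ell$ is nondecreasing in $z$. Cash additivity follows by translating $Y$.

(2) Differentiation under the Gaussian integral shows that $\ell$ is $C^2$; the boundary terms arising at $y=q_j$ are continuous. It is convex in $(q,\lambda)$ because

$$\ell(q,\lambda,z)=\sup_P\Big\{\int\ell_0(q,\cdot)\,dP+\lambda\big(\eta-\mathrm{KL}(P\,\|\,N(z,\tau^2))\big)\Big\}.$$

For large $\kappa$, the functions $\varphi_1=\ell-\kappa z^2$ and $\varphi_2=-\kappa z^2$ form a regular decomposition. Theorem 4.1 then applies with reports $(v,q,\lambda)$.

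(3) Talagrand's (1996) inequality states that $W_2^2(P,N(z,\tau^2))\le2\tau^2\,\mathrm{KL}(P\|N(z,\tau^2))$. Applied conditionally on $Z$, it shows that every feasible $Y$ lies within Wasserstein distance $\epsilon+\tau$ of $Z$. The Cauchy–Schwarz inequality and (2.1) give the upper bound.

For the lower bound, write $Z=\breve F_Z(U)$ with $U$ uniform. Let

$$Y=Z+\epsilon\,\gamma(U)/\|\gamma\|+\tau\xi,$$

with $\xi$ an independent standard normal. Given $U$, the divergence from $N(Z,\tau^2)$ is $\eta\,\gamma(U)^2/\|\gamma\|^2$. Convexity of the divergence makes $Y$ feasible. Since $\gamma$ is nondecreasing, the rearrangement inequality gives

$$\rho_\gamma(Y)\ge\mathbb E[\gamma(U)Y]=\rho_\gamma(Z)+\epsilon\|\gamma\|.$$

(4) The measure $\varrho^{\epsilon,\tau}$ is decomposable, whereas $\rho_\gamma$ is not, by Corollary 3.4(1) and Theorem 3.2. Their difference is therefore nonconstant on $\mathcal D$. Choose $Z,Z'$ and a number $x$ with

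$$\rho_\gamma(Z)-\rho_\gamma(Z')<x<\varrho^{\epsilon,\tau}(Z)-\varrho^{\epsilon,\tau}(Z').$$

The two measures rank $Z$ and $Z'+x$ in strictly opposite orders. ∎
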